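# Limits of the Eigenvalue Stopping Rule in Kernel Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Giulini's kernel spectral clustering raises a normalized Gaussian kernel to a power $m$ and thresholds the resulting cosines. The bandwidth is calibrated by a level $h$, and $m$ is set by the rule $\lambda_p^m\simeq\zeta$, where $p$ is meant to bound the number of clusters. We determine how small the tolerance $\zeta$ must be for one convex cluster to be kept together. Consider compactly supported log-concave distributions of dimension at most $d\le\infty$, with $\lambda_p\ge 1/2$ and $2\le p\le c/h$. For the population algorithm, the worst-case answer is

$$\log(1/\zeta)\asymp N+p^2,\qquad N=\min\{d,\log(1/h)\}.$$

The main example is the uniform distribution on a convex polytope with $O(N)$ facets. For $1\le\log(1/\zeta)\le cN$ and large samples, the empirical algorithm with untruncated degrees and a fixed threshold cuts it into $\Omega\big(\exp(cN/\sqrt{\log(1/\zeta)})\big)$ classes in expectation.

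## 1 Introduction

Spectral methods group data by means of the leading eigenvectors of a normalized affinity matrix. In the algorithm of Ng, Jordan and Weiss [18], the user supplies the number of groups. Giulini [9] removes this requirement by replacing the spectral projection with a power of the matrix.

Three parameters govern her construction. A level $h$ fixes the bandwidth. An integer $p$ and a tolerance $\zeta$ fix the power $m$ through $\lambda_p^m\simeq\zeta$. On the basis of simulations, Remark 6 of [9] describes both choices as robust and recommends $\zeta=1/100$. The error bounds of [9] deteriorate as $m$ grows, so it matters how early the iteration can be stopped.

Related analyses address other questions. Von Luxburg, Belkin and Bousquet [20] prove consistency of the spectrum. Schiebinger, Wainwright and Yu [19] describe the eigenvector embedding for a given number of components. Cheng and Wu [4] approximate diffusion semigroups on manifolds by powers of the transition matrix.

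Closest to our question, Maggioni and Murphy [15] give time windows in which diffusion distances are small inside clusters. The usual spectral estimate for the start of such a window is the relaxation time multiplied by the logarithm of a size or conditioning parameter. Expanders show that this logarithm is needed on general graphs. We know of no earlier result that determines the required time for typical points of a convex cluster.

We test the rule on a single log-concave cluster, where the correct output is one class. We construct a convex polytope on which, for a suitable $h$, the rule fails unless $\zeta$ is exponentially small in the dimension. With $\zeta$ fixed, the algorithm then returns exponentially many classes, whatever the value of $p$.

The construction uses the degree bias familiar from diffusion maps [5]. The eigenvalues describe the degree-weighted distribution, which need not resemble the distribution of the data. We arrange for the degree-weighted distribution to sit in a narrow end of the polytope that has exponentially small volume.

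We then show that, up to constants, no log-concave cluster with $\lambda_p\ge1/2$ requires a larger $\log(1/\zeta)$ than this polytope or a segment. The costs of the dimension and of overestimating $p$ add. Combining the usual spectral estimate with an eigenvalue ratio bound of order $p^2$, such as that of Liu [13], would instead multiply them. Our proof uses a concentration inequality governed by the $p$-th eigenvalue, in the spirit of Kröger [12] and of Funano and Shioya [8], and alternates it with a discrete version of Wang's Harnack inequality [21].

Section 2 states the results for the ideal algorithm, Section 3 transfers them to large samples, and Section 4 contains the main proofs.

## 2 The Ideal Algorithm on a Convex Cluster

Throughout, $c$ and $C$ are positive universal constants whose values may change. Let $\mathrm P$ be a compactly supported probability distribution on a separable Hilbert space, not reduced to a point. We call it log-concave if its finite-dimensional projections are log-concave. The uniform distribution on a convex body is an example. The dimension of $\mathrm P$ is that of the affine hull of its support.

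### 2.1 The Algorithm

Following [9], put

$$K(x,y)=e^{-\beta|x-y|^2},\qquad \mu(x)=\int K(x,y)\,d\mathrm P(y),\qquad \overline K_1(x,y)=\frac{K(x,y)}{\sqrt{\mu(x)\mu(y)}},$$

where $\beta$ solves

$$F(\beta):=\iint K(x,y)^2\,d\mathrm P(x)\,d\mathrm P(y)=h .$$

Define the iterates and their cosines by

$$\overline K_{m+1}(x,y)=\int\overline K_m(x,z)\overline K_1(z,y)\,d\mathrm P(z),\qquad \Gamma_m(x,y)=\frac{\overline K_m(x,y)}{\sqrt{\overline K_m(x,x)\overline K_m(y,y)}} .$$

Let $1=\lambda_1>\lambda_2\ge\dots>0$ be the eigenvalues of the operator with kernel $\overline K_1$ on $L^2_{\mathrm P}$. The stopping rule is

$$m_\zeta=\min\{m\ge1:\lambda_p^m\le\zeta\}.$$

The implementation in [9] uses $\Gamma_m$, and its ideal kernel is $\Gamma_{2m}$. Our statements cover both conventions.

We measure the cohesion of the cluster by

$$\rho(m)=\iint\Gamma_m(x,y)\,d\mathrm P(x)\,d\mathrm P(y)\in(0,1].$$

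Section 3 shows that one class contains most points when $\rho$ is close to one, and that the expected number of classes is at least of order $1/\rho$.

From now on, $d\in\{1,2,\dots,\infty\}$, $h,\zeta\in(0,1/e]$, $p\ge2$, and

$$N=\min\{d,\log(1/h)\}.$$

### 2.2 Two Examples

**Proposition 1.** *Let $1\le\tau\le cN$. There is a convex polytope of dimension at most $d$, with at most $CN$ facets, whose uniform distribution, calibrated at level $h$, satisfies*

$$\rho(m)\le\exp\big(-cN/\sqrt\tau\big)\qquad\text{for all }m\le\frac{\tau}{1-\lambda_2}.$$

*Moreover, $\lambda_p\ge1/2$ for all $p\le cN$.*

The polytope is built in Section 4.1. The second example, treated in Section 4.2, isolates the effect of $p$.

**Proposition 2.** *Let $2\le p\le c/h$ and $\tau\ge1$. The uniform distribution on a segment, calibrated at level $h$, satisfies $\lambda_p\ge1/2$ and*

$$\rho(m)\le C\sqrt\tau/p\qquad\text{for all }m\le\frac{\tau}{1-\lambda_p}.$$

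### 2.3 Choice of the Tolerance

The next bound, proved in Section 4.3, matches these examples.

**Proposition 3.** *Let $\mathrm P$ be compactly supported and log-concave, of dimension at most $d$, and suppose that $F(\beta)\ge h$. For all $p\ge2$ and $m\ge1$,*

$$\rho(m)\ge1-\frac{C(N+p^2)}{m(1-\lambda_p)}\qquad\text{and}\qquad\rho(m)\ge h^{C}.$$

**Corollary 4.** *Let $2\le p\le c/h$ and $0<\varepsilon<1$. Consider the compactly supported log-concave distributions of dimension at most $d$ that have $\lambda_p\ge1/2$ when calibrated at level $h$.*

1. *If $\log(1/\zeta)\ge C(N+p^2)/\varepsilon$, all of them satisfy $\rho(m)\ge1-\varepsilon$ for every $m\ge m_\zeta$.*
2. *If $\log(1/\zeta)\le c\varepsilon^2(N+p^2)$, one of them, uniform on a polytope, satisfies $\rho(m)\le\varepsilon$ for every $m\le2m_\zeta$.*

*Proof.* Since $\log(1/\lambda_p)\ge1-\lambda_p$, we always have

$$2m_\zeta(1-\lambda_2)\le2m_\zeta(1-\lambda_p)\le4\log(1/\zeta).\tag{1}$$

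When $\lambda_p\ge1/2$, we also have $m_\zeta(1-\lambda_p)\ge\frac12\log(1/\zeta)$. The first claim therefore follows from Proposition 3.

For the second claim, take $\tau=4\log(1/\zeta)$. If $p^2>N$, apply Proposition 2. If $p^2\le N$, the hypothesis gives $1\le\log(1/\zeta)\le2c\varepsilon^2N$. When its constant $c$ is small enough, Proposition 1 applies, its range of $p$ includes $\sqrt N$, and its bound is at most $C\sqrt\tau/N\le\varepsilon$. ∎

**Remark 5.** For fixed $\zeta$, small $h$ and $d\ge\log(1/h)$, Propositions 1 and 3 show that the smallest value of $\rho(m_\zeta)$ over log-concave clusters is $h^{\Theta(1)}$. We do not know whether the exponent $N/\sqrt\tau$ is optimal when $\tau$ grows. The constants are not optimized, so the results describe how the parameters must scale and make no numerical claim at the value $h=0.005$ used in [9].

## 3 The Empirical Algorithm

Let $X_1,\dots,X_n$ be i.i.d. with law $\mathrm P$, and choose $\widehat\beta$ so that

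$$\frac1{n(n-1)}\sum_{i\ne j}e^{-2\widehat\beta|X_i-X_j|^2}=h.$$

Define $\widehat\Gamma_m$, $\widehat\lambda_p$, $\widehat m_\zeta$ and $\widehat\rho$ as above, using $\widehat\beta$ and the empirical distribution. As in the version analysed in [9, Section 3.1], the degrees are not truncated. We do not treat the floor that its implementation places on them.

Fix a threshold $s\in(0,1)$. The greedy step [9, Remark 7] picks a remaining index $i$ uniformly at random. It forms a class from the remaining $j$ with $\widehat\Gamma_{\widehat m_\zeta}(X_i,X_j)\ge s$, removes them, and repeats. The expectations below refer to these random picks.

**Proposition 6.** *Fix $p\ge2$. The following statements hold almost surely.*

1. *If $\log(1/\zeta)\le cN$ and $\mathrm P$ is given by Proposition 1 with $\tau=4\log(1/\zeta)$, then*
$$\liminf_{n\to\infty}\mathbb E[\text{number of classes}]\ge s\exp\Big(cN/\sqrt{\log(1/\zeta)}\Big).$$
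2. *If $\mathrm P$ is compactly supported and log-concave, of dimension at most $d$, with $\lambda_p\ge1/2$, then*
$$\liminf_{n\to\infty}\mathbb E\Big[\frac{\text{size of the first class}}n\Big]\ge1-\frac{C(N+p^2)}{(1-s)\log(1/\zeta)}.$$

*Proof.* The law of large numbers for U-statistics and the strict monotonicity of $F$ give $\widehat\beta\to\beta$. The empirical distribution converges weakly on a compact set, so each iterated kernel converges uniformly there. Hence $\widehat\rho(m)\to\rho(m)$ for each $m$.

The traces $\sum_i\widehat\lambda_i^m$ converge too. The measures $\sum_i\widehat\lambda_i\delta_{\widehat\lambda_i}$ on $[0,1]$ thus converge weakly, which gives $\widehat\lambda_p\to\lambda_p$. Eventually $\widehat m_\zeta\in\{m_\zeta,m_\zeta+1\}$.

Let $n_i$ count the $j$, including $i$, with $\widehat\Gamma_{\widehat m_\zeta}(X_i,X_j)\ge s$. We use the Caro–Wei argument [1]. The greedy step amounts to scanning the indices in random order, and $i$ starts a class whenever it comes first among these $n_i$ indices. So

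$$\mathbb E[\text{number of classes}]\ge\sum_i\frac1{n_i}\ge\frac{n^2}{\sum_in_i}\ge\frac s{\widehat\rho(\widehat m_\zeta)}.$$

The expected proportion of points in the first class is

$$\frac1{n^2}\sum_in_i\ge1-\frac{1-\widehat\rho(\widehat m_\zeta)}{1-s}.$$

Conclude with (1) and Propositions 1 and 3. ∎

## 4 Proofs

We rescale the space so that $\beta=1/2$. Until the last paragraph of Section 4.3, $\mathrm P$ has a compactly supported log-concave density on a Euclidean space of dimension at most $d$. Put $Z=\int\mu\,d\mathrm P\ge F(1/2)$ and

$$d\Pi(x,y)=\frac{K(x,y)}Z\,d\mathrm P(x)\,d\mathrm P(y),\qquad d\mathrm Q=\frac\mu Z\,d\mathrm P,\qquad dM_x(y)=\frac{K(x,y)}{\mu(x)}\,d\mathrm P(y).$$

The Markov operator $Mf(x)=\int f\,dM_x$ is reversible with respect to $\mathrm Q$, and $\Pi$ is the law of two consecutive states of the stationary chain. By Prékopa's theorem, $\mu$ and $\mathrm Q$ are log-concave, as is $\Pi$.

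The density of the $m$-step law $M_x^m$ with respect to $\mathrm Q$ is

$$q_m(x,y)=\frac{Z\,\overline K_m(x,y)}{\sqrt{\mu(x)\mu(y)}}=1+\sum_{i\ge2}\lambda_i^m\phi_i(x)\phi_i(y),\qquad x,y\in\operatorname{supp}\mathrm P,$$

where the $\phi_i$ are orthonormal eigenfunctions in $L^2_{\mathrm Q}$. Thus $\Gamma_m$ is also the cosine of $q_m$. The kernel $q_m-1$ is positive semi-definite, and $q_m(x,x)\ge1$ is nonincreasing in $m$.

We use three known inequalities for a law $\nu$ whose density is $e^{-|y|^2/2}$ times a log-concave function:

$$\operatorname{Var}_\nu f\le\int|\nabla f|^2d\nu,\qquad\int e^{f-\int f d\nu}d\nu\le e^{\operatorname{Lip}(f)^2/2},\qquad|\operatorname{Cov}_\nu(y,f)|\le\int|\nabla f|\,d\nu.\tag{2}$$

The first two are the Brascamp–Lieb and Herbst inequalities [2]. The third follows from the existence of a Stein kernel of operator norm at most one [6, Corollary 2.4]. Non-smooth log-concave factors are covered by Gaussian smoothing and passage to the limit.

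These inequalities apply to each $M_x$, and to the centered law of $X-Y$ under $\Pi$. Note that $\nabla Mf(x)=\operatorname{Cov}_{M_x}(y,f)$. We also use the entropy inequality

$$\int g\,d\nu\le\operatorname{KL}(\nu,\nu')+\log\int e^g\,d\nu'.\tag{3}$$

Let $\omega_p$ be the $p$-th min–max value of $\int|\nabla f|^2d\mathrm Q/\int f^2d\mathrm Q$ over Lipschitz functions. In particular, $1/\omega_2$ is the Poincaré constant of $\mathrm Q$.

**Lemma 7.** *We have $1-\lambda_p\le1-\lambda_p^2\le\omega_p\le\lambda_p^{-2}-1$.*

*Proof.* By (2) and Cauchy–Schwarz, $|\nabla Mf(x)|^2\le\operatorname{Var}_{M_x}f\le M(|\nabla f|^2)(x)$. Integration gives

$$\int|\nabla Mf|^2d\mathrm Q\le\|f\|^2_{L^2_{\mathrm Q}}-\|Mf\|^2_{L^2_{\mathrm Q}}\le\int|\nabla f|^2d\mathrm Q.$$

The right inequality and the min–max principle give $1-\lambda_p^2\le\omega_p$. The left inequality, applied on the span of the first $p$ eigenfunctions, gives the upper bound. ∎

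Write $\bar x=\int x\,d\mathrm Q$ and $R^2=\int|x-\bar x|^2d\mathrm Q$.

**Lemma 8.** *Let $k\ge1$ and $x\in\operatorname{supp}\mathrm P$.*

1. *For Lipschitz $f$, $M^ke^f\le\exp\big(M^kf+k\operatorname{Lip}(f)^2/2\big)$. In particular, $\operatorname{Var}_{M_x^k}f\le k\operatorname{Lip}(f)^2$.*
2. *$\operatorname{KL}(M_x^k,\mathrm Q)\le\log q_{2k}(x,x)\le(|x-\bar x|^2+R^2)/k$.*
3. *For the stationary chain $(Y_i)$ and a linear form $\ell$ of norm one,*
$$\mathbb P\Big(\max_{i\le k}|\ell(Y_i)-\ell(Y_0)|>r\Big)\le10\,e^{-r^2/(32k)}.$$

*Proof.* (1) By (2), $\operatorname{Lip}(Mf)\le\operatorname{Lip}(f)$. Iterate the one-step Herbst inequality.

(2) We follow the semigroup argument for Wang's inequality [2, 21]. Let $f$ be positive and continuous, and write $\operatorname{Ent}_\nu f=\int f\log(f/\int f\,d\nu)\,d\nu$. Applying (3) to linear functions, using (2) and optimizing, gives

$$\operatorname{Ent}_{M_x}f\ge\frac{|\nabla Mf(x)|^2}{2Mf(x)}.$$

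Telescoping, then using Cauchy–Schwarz and $|\nabla Mg|\le M|\nabla g|$, we obtain

$$\operatorname{Ent}_{M_x^k}f\ge\frac12\sum_{i=0}^{k-1}M^i\left(\frac{|\nabla M^{k-i}f|^2}{M^{k-i}f}\right)(x)\ge\frac k2\,\frac{|\nabla M^kf(x)|^2}{M^kf(x)}.$$

For $a\in[1,2]$, set $\psi(a)=a^{-1}\log M^k(f^a)\big(x+(a-1)(y-x)\big)$. If $G$ is the gradient of $\log M^k(f^a)$ at that point, then

$$\psi'(a)\ge\frac{k|G|^2}{2a^2}-\frac{|x-y|\,|G|}a\ge-\frac{|x-y|^2}{2k}.$$

Hence $(M^kf(x))^2e^{-|x-y|^2/k}\le M^k(f^2)(y)$. Take $f=q_k(x,\cdot)$, integrate in $y$ against $\mathrm Q$, and apply Jensen's inequality. This proves the second inequality of the claim. The first is Jensen's inequality again.

(3) We use the forward–backward martingale decomposition [14, 17]. For $1\le i<k$, put $\xi_i^\pm=\ell(Y_{i\pm1})-M\ell(Y_i)$, so that

$$\ell(Y_{i+1})-\ell(Y_{i-1})=\xi_i^+-\xi_i^-.$$

For each parity of $i$, the $\xi_i^+$ are martingale differences in increasing order. By reversibility, so are the $\xi_i^-$ in decreasing order. By (2) and Doob's inequality, each of these four martingales stays in $[-r/4,r/4]$ outside an event of probability at most $2e^{-r^2/(32k)}$. The same holds for $\ell(Y_1)-\ell(Y_0)$. Outside these five events, telescoping bounds every displacement by $r/4+r/4+2(r/4)=r$. ∎

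**Lemma 9.** *If $\mathrm P$ is uniform on a segment of length $L$, then $\mu$ varies by a factor of at most two on the segment, and $\rho(m)\le60\sqrt m/L$.*

*Proof.* On the segment, $L\mu$ lies between $\int_0^{L/2}e^{-t^2/2}dt$ and twice that number.

By Lemma 8(1), some interval of length $4\sqrt m$ has $M_x^m$-measure at least $3/4$. Its $\mathrm Q$-measure is at most $8\sqrt m/L$. Cauchy–Schwarz gives $q_m(x,x)\ge q_{2m}(x,x)\ge L/(15\sqrt m)$. With $g(x)=q_m(x,x)^{-1/2}$,

$$\rho(m)\le4\langle g,M^mg\rangle_{L^2_{\mathrm Q}}\le4\|g\|^2_{L^2_{\mathrm Q}}\le60\sqrt m/L.\qquad∎$$

### 4.1 Proof of Proposition 1

**The polytope.** For $a>0$, let

$$G(a)=\int_{-a}^a\int_{-a}^ae^{-(t-t')^2/2}dt\,dt'=2\int_0^{2a}(2a-t)e^{-t^2/2}dt,\qquad\eta(a)=\frac{aG'(a)}{G(a)}.$$

Then $\eta(a)=(1-t_a/(2a))^{-1}$, where $t_a$ is the mean of a standard normal variable conditioned on $[0,2a]$. Thus $1\le\eta\le2$, with limit $2$ at zero and limit $1$ at infinity. Fix universal constants $b\in(0,1/2]$ and $L_0\ge1$ such that

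$$\eta\ge1.96\ \text{ on }(0,2b],\qquad\eta\le1.05\ \text{ on }[L_0/2,\infty).$$

Take a large integer $k$, an integer $1\le j\le k$, and $L\ge L_0$. Put $\Delta=kL/24$. Let $\Omega$ consist of the points $(z,u,v,w)\in\mathbb R\times\mathbb R^k\times\mathbb R^k\times\mathbb R^j$ such that

$$|z|\le4\Delta,\qquad|u_i|\le L\Big(1+\frac z{kL}\Big),\qquad|v_i|\le b\Big(1-\frac z{kL}\Big),$$

$$|w_i|\le a(z):=L+\frac{\min\{z+4\Delta,\Delta\}}{10j}.$$

Since $a$ is concave, $\Omega$ is a convex polytope. It has dimension $D=1+2k+j\le4k$ and at most $10k$ facets. Let $\mathrm P$ be uniform on $\Omega$.

The wide coordinates $u$ and the thin coordinates $v$ balance each other in the volume, which places $\mathrm P$ near $z=0$. Under $\Pi$, the thin widths count almost twice, which pushes $\mathrm Q$ to the end $z_0=-4\Delta$. At that end, the coordinates $w$ have half-width only $L$. We now quantify these effects.

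**The spectrum.** Let $W(z,z')$ be the integral of the Gaussian kernel in the variables $(u,v,w)$ over the two slices of $\Omega$ at $z$ and $z'$. This function is symmetric and log-concave, so $W(z,z')\le W(\bar z,\bar z)$ for $\bar z=(z+z')/2$. With $t=z/(kL)\in[-1/6,1/6]$,

$$W(z,z)=G\big(L(1+t)\big)^k\,G\big(b(1-t)\big)^k\,G\big(a(z)\big)^j.$$

Almost everywhere,

$$L\frac d{dz}\log W(z,z)\le\frac{1.05}{1+t}-\frac{1.96}{1-t}+\frac15\le1.26-1.68+0.2<-\frac15 .$$

Integrating in the variables $\bar z$ and $z-z'$ gives

$$\iint_{\Omega\times\Omega}K\,dx\,dy\le5\sqrt{2\pi}\,L\,W(z_0,z_0).$$

On the other hand, $\Omega$ contains the box

$$B=[z_0,z_0+L]\times[-5L/6,5L/6]^k\times[-b',b']^k\times[-L,L]^j,\qquad b'=b\Big(\frac76-\frac1k\Big).$$

Since $\eta\le2$,

$$\iint_{B\times B}K\,dx\,dy\ge G(L/2)\Big(1-\frac6{7k}\Big)^{2k}W(z_0,z_0)\ge cL\,W(z_0,z_0).$$

So $\Pi(B\times B)\ge c_0$, for a universal $c_0>0$ that does not depend on $L_0$.

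The conditional law $\Pi_B=\Pi(\,\cdot\mid B\times B)$ is a product of log-concave laws on squares of side at most $2L$. A log-concave law has Poincaré constant at most $C$ times the squared diameter of its support [10]. By tensorization, $\Pi_B$ has Poincaré constant at most $CL^2$.

We now apply E. Milman's stability theorem [16, Section 5]: two log-concave laws on a Euclidean space at total variation distance at most $1-c_0$ have Poincaré constants within a factor depending only on $c_0$. Thus $\Pi$, and hence its marginal $\mathrm Q$, has Poincaré constant at most $CL^2$. Lemma 7 gives

$$1-\lambda_2\ge c/L^2.\tag{4}$$

Since $\Pi\ge c_0\Pi_B$, every linear form of norm one in $u$ has $\mathrm Q$-variance at least $cL^2$. Testing with affine functions of $u$ gives $\omega_{k+1}\le C/L^2$. After increasing $L_0$, Lemma 7 yields $\lambda_{k+1}\ge1/2$.

**The calibration.** Every slice of $\Omega$ is a box with sides at least $b$, and its half-widths are 1-Lipschitz in $z$. For $x\in\Omega$, the set $\{y\in\Omega:\|y-x\|_\infty\le2\}$ therefore has volume at least $b^D$. Writing $\mu_\Omega(x)=\int_\Omega K(x,y)\,dy$, we get

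$$(be^{-4})^D\le\int_\Omega K(x,y)^2dy\le\mu_\Omega(x)\le(2\pi)^{D/2},\qquad\text{so that}\qquad\frac{d\mathrm P}{d\mathrm Q}\le e^{Ck}.\tag{5}$$

When $L=L_0$, the volume of $\Omega$ is at most $e^{Ck}$, because $(1+k/j)^j\le e^k$. Then (5) gives $F(1/2)\ge e^{-C_0k}$ for a universal $C_0\ge4$. Increasing $L$ dilates the coordinates $(z,u,w)$, so $F(1/2)$ decreases continuously to zero.

Choose $k=\lfloor N/C_0\rfloor$. It is large, because $1\le\tau\le cN$ with $c$ small. Then $D\le d$, and for every $1\le j\le k$ there is an $L\ge L_0$ with $F(1/2)=h$. We use this $L$. The integer $j$ is chosen below, independently of $L$.

**The cosines.** Let $m\le\tau/(1-\lambda_2)$. By (4), $m\le C\tau L^2$. Define

$$U=\Omega\cap\{z\ge-2\Delta\},\qquad V=\Omega\cap\{z\ge-\Delta\},\qquad a_*=\max_z a(z)\ge\frac{kL}{240j}.$$

Under $\mathrm P$, the density of $z$ is proportional to $(1-z^2/(kL)^2)^k\,a(z)^j$. Comparing $\{z<-\Delta\}$ with $\{|z|\le\Delta/2\}$ gives

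$$\mathrm P(V^c)\le3e^{-ck}.\tag{6}$$

For a set $S$ and a positive function $f$, let

$$J_{S,f}(x_0,x_m)=\int_{S^{m-1}}\prod_{i=0}^{m-1}K(x_i,x_{i+1})\prod_{i=1}^{m-1}\frac{dx_i}{f(x_i)}.$$

This kernel is positive semi-definite. Indeed, as in [9, Proposition 3], it equals $\langle\mathcal G^{m-1}\varphi(x_0),\varphi(x_m)\rangle$, where $\varphi$ is the feature map of $K$ and $\mathcal G=\int_S\varphi(x)\otimes\varphi(x)\,dx/f(x)$.

Up to a constant factor, $q_m(x,y)$ is $J_{\Omega,\mu_\Omega}(x,y)/(\mu_\Omega(x)\mu_\Omega(y))$. Write $q_m=q_m^U+r_m$, where $q_m^U$ retains only the paths whose intermediate points lie in $U$. Since $q_m(x,x)\ge\max\{1,q_m^U(x,x)\}$,

$$\Gamma_m(x,y)\le\frac{J_{U,\mu_\Omega}(x,y)}{\sqrt{J_{U,\mu_\Omega}(x,x)J_{U,\mu_\Omega}(y,y)}}+r_m(x,y).\tag{7}$$

A path that starts in $V$ and leaves $U$ moves by more than $\Delta$ in the coordinate $z$. By (5) and Lemma 8(3),

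$$\iint_{V\times V}r_m\,d\mathrm P\,d\mathrm P\le10\exp\Big(Ck-\frac{\Delta^2}{32m}\Big)\le10\exp\Big(Ck-\frac{ck^2}\tau\Big)\le10e^{-k}.\tag{8}$$

The last step uses that $\tau/k$ is smaller than a suitable constant.

Let $\Omega'$ be obtained from $\Omega$ by replacing $a(z)$ with $a_*$. The two bodies agree where $z\ge-3\Delta$. By (5), on $U$ we have

$$1\le\mu_{\Omega'}/\mu_\Omega\le1+e^{Ck-\Delta^2/2}.$$

Since $m\le\Delta^2$, $\Delta\ge k/24$ and $k$ is large, it follows that

$$J_{U,\mu_{\Omega'}}\le J_{U,\mu_\Omega}\le2J_{U,\mu_{\Omega'}}.$$

Both $U$ and $\Omega'$ are products with the cube $[-a_*,a_*]^j$. So $J_{U,\mu_{\Omega'}}$ factors into a positive semi-definite kernel in $(z,u,v)$, whose cosine is at most one, and $j$ one-dimensional kernels. The first term in (7) is therefore at most

$$2\prod_{i=1}^j\Gamma_m^{\mathrm{seg}}(w_i,w_i'),$$

where $\Gamma_m^{\mathrm{seg}}$ is the cosine for the uniform law on $[-a_*,a_*]$. Conditionally on $V$, the vector $w$ is uniform on the cube. Lemma 9 and (6)–(8) now give

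$$\rho(m)\le6e^{-ck}+10e^{-k}+2\Big(\frac{30\sqrt m}{a_*}\Big)^j\le16e^{-ck}+2\Big(\frac{C_1j\sqrt\tau}k\Big)^j,$$

with $C_1\ge1$ universal. Take $j=\lfloor k/(eC_1\sqrt\tau)\rfloor$. This integer is large and of order $N/\sqrt\tau$, which proves the proposition. ∎

### 4.2 Proof of Proposition 2

For a segment of length $L$, we have $F(1/2)>1/e$ if $L\le1$, and $F(1/2)\ge c/L$ if $L\ge1$. The calibrated length thus satisfies $L\ge c/h$.

By Lemma 9, $\omega_p$ is within a factor of two of the Neumann eigenvalue $\pi^2(p-1)^2/L^2$. For $p\le c/h$, Lemma 7 first gives $\lambda_p\ge1/2$, and then $1-\lambda_p\ge\omega_p/6\ge cp^2/L^2$. Hence $m\le C\tau L^2/p^2$, and Lemma 9 concludes the proof. ∎

### 4.3 Proof of Proposition 3

Put $\theta=1-\lambda_p$ and $\Lambda=\sqrt{N+p^2}$. We first show that the $p$-th eigenvalue controls the tails of $\mathrm Q$, with $p$ entering only as an additive shift.

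**Lemma 10.** *Let $f$ be convex and 1-Lipschitz, and let $a$ be its smallest median under $\mathrm Q$. Then*

$$\int\exp\big(\sqrt\theta\,(f-a)_+/24\big)\,d\mathrm Q\le e^{2p}.$$

*Proof.* The function $\Phi(t)=\mathrm Q(f\le t)$ is log-concave. Set $\delta=4/\sqrt\theta$ and, for $i\ge0$,

$$\pi_i=\Phi(a+(i+1)\delta)-\Phi(a+i\delta),\qquad \kappa_i=\log\frac{\Phi(a+(i+1)\delta)}{\Phi(a+i\delta)}.$$

The sequence $\kappa_i$ is nonincreasing, $\kappa_0\le1$, and $\pi_i\le \kappa_i\le2\pi_i$.

Call $i\in\{0,3,6,\dots\}$ slow if $\kappa_{i+1}>\kappa_i/e$. Let $\psi$ be the trapezoid equal to one on $[1,2]$ and to zero outside $(0,3)$. For a slow $i$, the function $g_i=\psi((f-a)/\delta-i)$ satisfies

$$\frac{\int|\nabla g_i|^2d\mathrm Q}{\int g_i^2\,d\mathrm Q}\le\frac{\pi_i+\pi_{i+2}}{\delta^2\pi_{i+1}}\le\frac{4e}{\delta^2}<\theta\le\omega_p .$$

These functions are nonzero on disjoint sets, so at most $p-1$ indices are slow. Consequently $\kappa_{3l}\le e^{p-1-l}$ for every integer $l\ge0$, and summation gives $\mathrm Q(f>a+3l\delta)\le2e^{p-l}$.

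The variable $T=(f-a)_+/(3\delta)$ thus has tails $\mathrm Q(T>t)\le e^{p+2-t}$. Hence $\int e^{T/2}d\mathrm Q\le2e^{1+p/2}\le e^{2p}$. ∎

**Lemma 11.** *We have $\sqrt\theta R\le C\Lambda$. For every probability measure $\nu$,*

$$\sqrt\theta\int|x-\bar x|\,d\nu\le C\big(\Lambda+\operatorname{KL}(\nu,\mathrm Q)\big).$$

*Proof.* By (2), $\mathbb E_\Pi|X-Y|^2\le d$. Also,

$$0\le\operatorname{KL}(\Pi,\mathrm P\otimes\mathrm P)=\log(1/Z)-\tfrac12\mathbb E_\Pi|X-Y|^2.$$

Since $Z\ge h$, we get $\frac12\mathbb E_\Pi|X-Y|^2\le N$.

Expand $x-\bar x=\sum_{i\ge2}a_i\phi_i(x)$ with vector coefficients. Let $E$ be the span of $a_2,\dots,a_{p-1}$, and use subscripts for orthogonal projections. Then

$$\int|(x-\bar x)_{E^\perp}|^2d\mathrm Q\le\sum_{i\ge p}|a_i|^2\le\frac1\theta\sum_i(1-\lambda_i)|a_i|^2=\frac{\mathbb E_\Pi|X-Y|^2}{2\theta}\le\frac N\theta.$$

For a unit vector $e$, let $f=\langle e,x-\bar x\rangle$, with median $a$. Lemma 10, applied to $\pm f$, gives $\int e^{\sqrt\theta|f-a|/24}d\mathrm Q\le2e^{2p}$. As $f$ is centered, Jensen's inequality gives the same bound for $e^{\sqrt\theta|a|/24}$. Hence $\int e^{\sqrt\theta|f|/24}d\mathrm Q\le4e^{4p}$.

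Summing over a $1/2$-net of the unit sphere of $E$, we obtain

$$\int\exp\big(\sqrt\theta\,|(x-\bar x)_E|/48\big)\,d\mathrm Q\le4\cdot5^pe^{4p}.$$

So $\int|(x-\bar x)_E|^2d\mathrm Q\le Cp^2/\theta$, which proves the first claim. For the second, apply (3) and Lemma 10 to $f=|x-\bar x|$, whose median is at most $2R$. ∎

**Lemma 12.** *We have $\operatorname{KL}(\mathrm P,\mathrm Q)\le CN$.*

*Proof.* Use coordinates in which the covariance of $\mathrm P$ is diagonal, with entries $\sigma_i^2$, and let $d_*=\sum_i\min\{1,\sigma_i^2\}$. We show that $\operatorname{KL}(\mathrm P,\mathrm Q)\le d_*\le CN$.

Write $X=(X^{(1)},X^{(2)})\sim\mathrm P$, where $X^{(1)}\in\mathbb R^r$ collects the coordinates with $\sigma_i>1$. Let $\mu_1$ be the degree function of the law of $X^{(1)}$, so that $Z\le\max\mu_1$. Let $S$ be $X^{(1)}$ plus an independent standard Gaussian vector. Its density is proportional to $\mu_1=e^{-H}$, where $H$ is convex. If $x_0$ minimizes $H$, convexity and integration by parts give Fradelizi's bound [7]:

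$$\mathbb EH(S)-H(x_0)\le\mathbb E\langle\nabla H(S),S-x_0\rangle=r.$$

Let $\widetilde X$ be a conditionally independent copy of $X$ given $S$. Then

$$\mu(S,X^{(2)})=\mu_1(S)\,\mathbb E\big[e^{-|X^{(2)}-\widetilde X^{(2)}|^2/2}\bigm|S,X\big].$$

Concavity of $\log\mu$, followed by Jensen's inequality, gives

$$\mathbb E\log\mu(X)\ge\mathbb E\log\mu(S,X^{(2)})\ge\mathbb E\log\mu_1(S)-\tfrac12\mathbb E|X^{(2)}-\widetilde X^{(2)}|^2\ge\log Z-r-\sum_{\sigma_i\le1}\sigma_i^2.$$

This says that $\operatorname{KL}(\mathrm P,\mathrm Q)\le d_*$.

Clearly $d_*\le d$. To compare $d_*$ with $\log(1/h)$, we use the slicing theorem of Klartag and Lehec [11], in the following form (see also [3]): every log-concave density on $\mathbb R^g$ with identity covariance is bounded by $\mathcal L^g$, where $\mathcal L\ge1$ is universal.

Set $A=\pi e^2\mathcal L^2$. Greedily form disjoint groups of indices $I_1,\dots,I_g$, on each of which the weights $\min\{1,\sigma_i^2\}$ have a sum in $[A,A+1)$. When no further group can be formed, $d_*\le(A+1)(g+1)$.

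Let $W$ be the difference of two independent points with law $\mathrm P$. For independent random signs $\epsilon_i$, put

$$T_l=\Big(2\sum_{i\in I_l}\sigma_i^2\Big)^{-1/2}\sum_{i\in I_l}\epsilon_iW_i,\qquad1\le l\le g.$$

For fixed signs, $T$ is log-concave with identity covariance. Moreover, $A\,\mathbb E_\epsilon|T|^2\le|W|^2$. Therefore

$$h\le\mathbb Ee^{-|W|^2}\le\mathbb E_\epsilon\mathbb Ee^{-A|T|^2}\le\mathcal L^g(\pi/A)^{g/2}=e^{-g}.$$

So $g\le\log(1/h)$, and $d_*\le C\log(1/h)$. ∎

**Return to the bulk of $\mathrm Q$.** Start the chain $(Y_t)$ at $x\in\operatorname{supp}\mathrm P$, and put

$$r_t=\mathbb E_x|Y_t-\bar x|,\qquad u_t=\sqrt\theta\,r_t,\qquad A_x=\max\{\Lambda,\sqrt{u_0}\}.$$

By convexity of relative entropy and the first two parts of Lemma 8,

$$\operatorname{KL}(M_x^{t+k},\mathrm Q)\le\frac{\mathbb E_x|Y_t-\bar x|^2+R^2}k\le\frac{r_t^2+t+R^2}k.$$

Lemma 11 then gives, for a universal $C_2\ge1$,

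$$u_{t+k}\le C_2\Big(\Lambda+\frac{u_t^2+\theta t+\Lambda^2}{\theta k}\Big).\tag{9}$$

We claim that there is a time $t$ with

$$\theta t\le26C_2A_x^2,\qquad u_t\le6C_2A_x.\tag{10}$$

Put $U_i=2^{-i}u_0$ and $t_0=0$. As long as $U_i>6C_2A_x$, let $t_{i+1}=t_i+\lceil12C_2U_i/\theta\rceil$. All these times satisfy

$$\theta t_i\le13C_2\sum_{l\ge0}U_l=26C_2u_0\le26C_2A_x^2.$$

While $U_i>6C_2A_x$, we have $\theta t_i\le U_i^2$ and $C_2\Lambda\le U_i/6$. If $u_{t_i}\le U_i$, then (9) gives

$$u_{t_{i+1}}\le U_i/6+U_i/4\le U_{i+1}.$$

By induction, (10) holds at $t=t_i$ for the first $i$ with $U_i\le6C_2A_x$.

**The diagonal.** Suppose that $\theta m\ge CA_x^2$ with $C$ large, and take $t$ as in (10). Then $k=\lfloor m/2\rfloor-t$ satisfies $k\ge\max\{2t,m/4\}$. By Minkowski's inequality and Lemma 8(2),

$$q_m(x,x)^{1/2}\le\|q_{t+k}(x,\cdot)\|_{L^2_{\mathrm Q}}\le e^{R^2/(2k)}\,\mathbb E_xe^{|Y_t-\bar x|^2/(2k)}.$$

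Let $\xi$ be an independent standard normal variable. Lemma 8(1) gives

$$\mathbb E_xe^{|Y_t-\bar x|^2/(2k)}=\mathbb Ee^{\xi|Y_t-\bar x|/\sqrt k}\le\mathbb Ee^{\xi r_t/\sqrt k+t\xi^2/(2k)}=\frac{e^{r_t^2/(2(k-t))}}{\sqrt{1-t/k}}\le e^{(r_t^2+t)/k}.$$

Hence $\log q_m(x,x)\le CA_x^2/(\theta m)$. For smaller $m$, the next inequality is trivial, so for every $m\ge1$,

$$\min\{1,\log q_m(x,x)\}\le\frac{C\big(\Lambda^2+\sqrt\theta\,|x-\bar x|\big)}{\theta m}.\tag{11}$$

**Conclusion.** Lemmas 11 and 12 give $\sqrt\theta\int|x-\bar x|\,d\mathrm P\le C\Lambda^2$. Since $q_m-1$ is positive semi-definite,

$$\rho(m)\ge\Big(\int q_m(x,x)^{-1/2}d\mathrm P(x)\Big)^2.\tag{12}$$

We have $q^{-1/2}\ge1-\min\{1,\log q\}$ for $q\ge1$. Together with (11) and (12), this gives $\rho(m)\ge1-C\Lambda^2/(\theta m)$, which is the first bound.

For the second bound, use $q_m(x,x)\le q_1(x,x)=Z/\mu(x)^2$. By (12), Jensen's inequality and Lemma 12,

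$$\rho(m)\ge Z\,e^{-2\operatorname{KL}(\mathrm P,\mathrm Q)}\ge h^C.$$

Finally, if $\mathrm P$ is infinite-dimensional, project it onto the first $l$ vectors of an orthonormal basis. This replaces $K$ with a larger kernel, so the hypothesis $F(\beta)\ge h$ is preserved. These kernels converge uniformly to $K$ on the compact support of $\mathrm P$. Hence $\lambda_p$ and $\rho(m)$ converge, and both bounds pass to the limit. ∎

## References

[1] N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[2] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[3] P. Bizeul. The slicing conjecture via small ball estimates. arXiv:2501.06854, 2025.

[4] X. Cheng and N. Wu. Learning manifold diffusion semigroups from graph transition matrices. arXiv:2605.25383, 2026.

[5] R. Coifman and S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 2006.

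[6] M. Fathi. Stein kernels and moment maps. *Ann. Probab.* 47, 2019.

[7] M. Fradelizi. Sections of convex bodies through their centroid. *Arch. Math.* 69, 1997.

[8] K. Funano and T. Shioya. Concentration, Ricci curvature, and eigenvalues of Laplacian. *Geom. Funct. Anal.* 23, 2013.

[9] I. Giulini. Kernel spectral clustering. arXiv:1606.06519, 2016.

[10] R. Kannan, L. Lovász and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* 13, 1995.

[11] B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* 35, 2025.

[12] P. Kröger. On upper bounds for high order Neumann eigenvalues of convex domains in Euclidean space. *Proc. Amer. Math. Soc.* 127, 1999.

[13] S. Liu. An optimal dimension-free upper bound for eigenvalue ratios. arXiv:1405.2213, 2014.

[14] T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.

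[15] M. Maggioni and J. Murphy. Learning by unsupervised nonlinear diffusion. *J. Mach. Learn. Res.* 20, 2019.

[16] E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.* 177, 2009.

[17] A. Naor, Y. Peres, O. Schramm and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.* 134, 2006.

[18] A. Ng, M. Jordan and Y. Weiss. On spectral clustering: analysis and an algorithm. *NIPS*, 2001.

[19] G. Schiebinger, M. Wainwright and B. Yu. The geometry of kernelized spectral clustering. *Ann. Statist.* 43, 2015.

[20] U. von Luxburg, M. Belkin and O. Bousquet. Consistency of spectral clustering. *Ann. Statist.* 36, 2008.

[21] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields* 109, 1997.
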